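\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Certifying sum-of-norms clusters for every convergent algorithm and for general weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum-of-norms clustering defines clusters through exact equalities in the solution of a convex program, whereas solvers return approximations. Jiang and Vavasis gave a test that certifies the clusters for multiplicative weights. They proved that, away from fusion values, it eventually succeeds on the iterates of a particular semidefinite path-following method. We show that their test can fail forever on the iterates of another standard solver, and we give a new test whose guarantee depends only on the accuracy of its input.

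Let $K$ be the number of clusters and $\kappa$ a condition number, inversely proportional to the smallest change in the data that changes the clusters. For arbitrary positive weights, the test certifies every feasible primal-dual pair with duality gap below about $\kappa^{-(K+8)}$, in a number of operations that does not depend on $\kappa$. For tests that read their candidate clusters from the iterate, the exponent cannot be smaller than $K$. A second version uses only a primal iterate and allows arbitrary nonnegative weights. These results answer the questions of Jiang and Vavasis on complexity, general primal-dual algorithms and primal-only algorithms.
\end{abstract}

\noindent\textbf{keywords:} Sum-of-norms clustering, certificates, finite termination, condition number, strict complementarity, parallel rigidity

\section{Introduction}

Sum-of-norms clustering, introduced in \cite{pelckmans,hocking,lindsten}, groups $n\ge2$ points $a_1,\dots,a_n\in\R^d$ by solving
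\begin{equation}\label{eq:son}
\min_{x_1,\dots,x_n\in\R^d} f(x)=\frac12\sum_{i=1}^n r_i\norm{x_i-a_i}^2+\lambda\sum_{i<j}w_{ij}\norm{x_i-x_j}.
\end{equation}
The norm is Euclidean, $\lambda>0$, $r_i>0$ and $w_{ij}=w_{ji}\ge0$. The minimizer $x^*$ is unique, and its \emph{clusters} are the classes of the relation $x_i^*=x_j^*$. The weights are \emph{multiplicative} if $w_{ij}=r_ir_j$, which includes unit weights. A common choice in applications is the exponentially decaying weight $w_{ij}=\exp(-\phi\norm{a_i-a_j}^2)$, often restricted to a nearest-neighbor graph \cite{ChiLange,Sun}.

An iterative solver does not reveal which of the $x_i^*$ are exactly equal. Jiang and Vavasis \cite{JV} therefore proposed a test that either proves a candidate clustering correct or reports failure. Their main theorem says that the test eventually succeeds if the weights are multiplicative, $\lambda$ is not a value at which clusters fuse, and the iterates come from a semidefinite path-following method of the kind analyzed in \cite{Luo}. The accuracy required is not quantified. They asked what the complexity is, whether general primal-dual algorithms are covered, and whether a primal-only algorithm can yield a certificate.

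This paper answers these three questions with a new test, and it also removes the restriction to multiplicative weights. Our bounds involve the number $K$ of clusters and a condition number $\kappa$, defined in \eqref{eq:rho}. For multiplicative weights, $\kappa$ is bounded in terms of the distance from $\lambda$ to the nearest fusion value. For any fixed weights, and for exponentially decaying weights, almost every data set has finite $\kappa$ at all but finitely many $\lambda$. Up to factors polynomial in $n$ and the range of the weights, the results are these.
\begin{itemize}
\item If all weights are positive, every feasible primal-dual pair with gap at most $\lambda^2\kappa^{-(K+8)}$ is certified in $O(n^4d^3)$ operations. The dual iterate need not be near a strictly complementary solution.
\item For arbitrary weights, every primal point with $f(x)-f(x^*)\le\lambda^2\kappa^{-(2K+1)}$ is certified, with no dual input. The exponent $K+4$ suffices for positive weights.
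\item The correct clustering is among the candidates of the test at accuracy $\lambda^2\kappa^{-K}$. This exponent is optimal, even for unit weights in the plane. The test of \cite{JV} needs an exponent of at least $2K-2$, and on some convergent sequences it never succeeds.
\end{itemize}

Two geometric facts give the first result. One is that a dual solution can be moved strictly inside its constraints by a single pass over all triangles and a single linear solve. The other is that the minimizer of a well-conditioned instance is rigid at every length scale, although its clusters can be exponentially close to each other.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:cond} introduces the condition number. The test and its correctness proof are in Section~\ref{sec:test}. Section~\ref{sec:prop} collects the properties of stable instances that lead to the main result, Theorem~\ref{thm:main} in Section~\ref{sec:guarantee}. Lower bounds are in Section~\ref{sec:lower}. Three proofs are placed in the appendices.

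\section{Related work}\label{sec:related}

Solvers for \eqref{eq:son} include the primal methods of Hocking et al.\ \cite{hocking} and Panahi et al.\ \cite{Panahi}, the ADMM and the alternating minimization algorithm (AMA) of Chi and Lange \cite{ChiLange}, and the augmented Lagrangian method of Sun et al.\ \cite{Sun}. Chiquet et al.\ \cite{chiquet} showed that clusters never split as $\lambda$ grows when the weights are multiplicative.

The closest result to ours is \cite[Theorem 7.1]{JV}, and we know of no later strengthening of it. We keep the plan of that paper: one condition separates the candidate clusters, and another holds each of them together by absorbing a residual into the slack of the dual constraints. In \cite{JV} the slack comes from convergence of the central path to an analytic center. Here the test creates the slack itself.

Yuan et al.\ \cite{Yuan} contract candidate clusters and recover dual variables from an auxiliary problem, as our primal-only version does. With inexact solves, their conclusion is a bound on a KKT residual. Liang et al.\ \cite{Liang} prove that ADMM identifies the active structure in finitely many steps if its limit is nondegenerate, and D\'iaz et al.\ \cite{Diaz} study identification for degenerate problems. Eventual identification does not by itself tell the user that a given iterate has the correct clusters.

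Several of our tools are borrowed. Measuring complexity by the distance to ill-posed data is due to Renegar \cite{Renegar}, and locating a minimizer by the Newton decrement follows Nesterov and Nemirovskii \cite{NN}. The genericity argument for fixed weights is of the type used by Drusvyatskiy et al.\ \cite{DIL}. The four-point estimate in Appendix~\ref{app:curv} is a form of parallel rigidity, related to inequalities of Hand et al.\ \cite{HLV}. Positive dependence of directions around a triangle, used in Appendix~\ref{app:repair}, appears in Sinha's work on configuration spaces \cite{Sinha}.

\section{Optimality conditions and the condition number}\label{sec:cond}

For a configuration $x=(x_i)$, write $x_{ij}=x_i-x_j$, $\norm x_\infty=\max_i\norm{x_i}$ and $\diam x=\max_{i,j}\norm{x_{ij}}$. For a nonzero vector $y$, write $\hat y=y/\norm y$. The exterior product $y\wedge y'$ has norm equal to the area of the parallelogram spanned by $y$ and $y'$. For nonzero $y,y'$ and $\norm v\le1$ we have
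\begin{equation}\label{eq:elem}
\norm{\hat y-\hat y'}\le\frac{2\norm{y-y'}}{\norm y},\qquad
\norm y-\ip vy\ge\tfrac12\norm y\,\norm{\hat y-v}^2 .
\end{equation}

A \emph{flow} is a family of vectors $u_{ij}=-u_{ji}\in\R^d$. It is \emph{feasible} if all $\norm{u_{ij}}\le1$. Put $(\dv u)_i=\sum_jw_{ij}u_{ij}$, and let $\dv_C$ denote the same operator on a subset $C$ of the indices. Then
\[
\sum_{i\in C}\ip{(\dv_Cu)_i}{y_i}=\sum_{i<j\in C}w_{ij}\ip{u_{ij}}{y_{ij}}.
\]
The dual of \eqref{eq:son} maximizes $\psi(u)=\lambda\ip{\dv u}a-\frac{\lambda^2}2\sum_i\norm{(\dv u)_i}^2/r_i$ over feasible flows. The dual variable of \cite{JV} is $-\lambda u$. Expanding the squares gives
\begin{equation}\label{eq:gap}
f(x)-\psi(u)=\frac12\sum_ir_i\Big\|x_i-a_i+\frac\lambda{r_i}(\dv u)_i\Big\|^2
+\lambda\sum_{i<j}w_{ij}\big(\norm{x_{ij}}-\ip{u_{ij}}{x_{ij}}\big).
\end{equation}
A point $x$ is optimal if and only if some feasible flow satisfies
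\begin{equation}\label{eq:kkt}
a_i=x_i+\frac\lambda{r_i}(\dv u)_i\ \text{ for all }i,\qquad u_{ij}=\hat x_{ij}\ \text{ whenever }x_{ij}\ne0 .
\end{equation}
Fix such a flow $u^*$ for $x^*$, and put $f^*=f(x^*)=\psi(u^*)$. By \eqref{eq:gap},
\begin{equation}\label{eq:excess}
f(x)-f^*=\frac12\sum_ir_i\norm{x_i-x_i^*}^2+\lambda\sum_{i<j}w_{ij}\big(\norm{x_{ij}}-\ip{u^*_{ij}}{x_{ij}}\big).
\end{equation}

Fix $N\ge n$ such that every $r_i$ and every nonzero $w_{ij}$ lies in $[1/N,N]$. For unit weights one may take $N=n$. We write $A\lesssim B$ if $A\le N^{c_0}B$ for an absolute constant $c_0$. Let $\cP(a)$ be the partition into clusters, with the weights and $\lambda$ held fixed. The \emph{stability radius} and the \emph{condition number} are
\begin{equation}\label{eq:rho}
\rho=\min\Big\{1,\ \frac1\lambda\inf\{\norm{a'-a}_\infty:\cP(a')\ne\cP(a)\}\Big\},\qquad
\kappa=\frac{16N^4}\rho .
\end{equation}
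The instance is \emph{stable} if $\rho>0$. Only a stable instance can have a certificate that survives all sufficiently small perturbations of the data.

\subsection{Multiplicative weights}

Let $w_{ij}=r_ir_j$. For $|C|\ge2$, put $r_C=\sum_{i\in C}r_i$ and $\bar a_C=\sum_{i\in C}r_ia_i/r_C$, and define
\[
\Lambda(C)=\min\Big\{\max_{i,j\in C}\norm{p_{ij}}:\ p\text{ is a flow on }C,\ \ a_i-\bar a_C=\sum_{j\in C}r_jp_{ij}\ \text{ for }i\in C\Big\}.
\]
If $\Lambda(C)\le\lambda$, then $C$ lies inside one cluster. This is the condition of Chiquet et al., as stated in \cite[Theorem 3.1]{JV}. Conversely, a cluster $C$ has $\Lambda(C)\le\lambda$: the terms of \eqref{eq:kkt} that come from outside $C$ are the same for all $i\in C$, so $p=\lambda u^*$ is admissible.

Thus $i\ne j$ share a cluster exactly when $\lambda\ge\lambda_{ij}:=\min_{C\ni i,j}\Lambda(C)$. The numbers $\lambda_{ij}$ take at most $n-1$ values, the \emph{fusion values}. Put $\Delta=\min_{i\ne j}|\lambda-\lambda_{ij}|$.

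\begin{lemma}\label{lem:mult}
For multiplicative weights, $\rho\ge\min\{1,\ r_{\min}\Delta/\lambda\}$, where $r_{\min}=\min_ir_i$.
\end{lemma}

\begin{proof}
If $a$ is replaced by $a+e$, an admissible flow $p_{ij}$ can be replaced by $p_{ij}+e_{ij}/r_C$. Since $r_C\ge2r_{\min}$, each $\Lambda(C)$, and hence each $\lambda_{ij}$, moves by at most $\norm e_\infty/r_{\min}$. None of the $\lambda_{ij}$ reaches $\lambda$ if $\norm e_\infty<r_{\min}\Delta$.
\end{proof}

\subsection{General weights}

\begin{theorem}\label{thm:generic}
Fix $r_1,\dots,r_n$. Suppose that either
\begin{enumerate}
\item[(i)] the weights $w_{ij}\ge0$ are fixed, or
\item[(ii)] for a fixed $\phi>0$, $w_{ij}=\exp(-\phi\norm{a_{ij}}^2)$ on the edges of a graph that may depend on $a$, and $w_{ij}=0$ elsewhere.
\end{enumerate}
Then, for Lebesgue-almost every $a$, the instance is stable for all but finitely many $\lambda$.
\end{theorem}

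The proof is in Appendix~\ref{app:generic}.

\section{Clustering test}\label{sec:test}

Dividing $a$ and $x$ by $\lambda$, and $f$ by $\lambda^2$, reduces the problem to $\lambda=1$ without changing $\rho$. We use this normalization from now on, except where $\lambda$ is displayed.

The input is a point $x$, with or without a feasible flow $u$. An infeasible dual iterate is first projected onto the unit balls. For $t\ge0$, let $\cP_t(x)$ be the partition into connected components of the graph with edges $\{ij:\norm{x_{ij}}\le t\}$. There are at most $n$ such partitions, and they are the \emph{candidates}.

Fix a candidate $\cP$, and call a pair \emph{external} if its indices lie in different blocks. Let $V$ be the space of configurations that are constant on each block. Define $z\in V$ by giving each block the value of $x$ at its first index. External pairs have $z_{ij}\ne0$, so the restriction of $f$ to $V$ is smooth near $z$. Let $g$ and $H$ be its gradient and Hessian at $z$. For $h\in V$,
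\begin{equation}\label{eq:H}
\norm h_H^2:=\ip h{Hh}=\sum_ir_i\norm{h_i}^2+\sum_{i<j\text{ external}}w_{ij}\frac{\norm{h_{ij}\wedge\hat z_{ij}}^2}{\norm{z_{ij}}}.
\end{equation}
Let $\nu=\max\{\ip gh:h\in V,\ \norm h_H\le1\}$ be the Newton decrement. Let $\sigma=\sigma(z)\in(0,\infty]$ be the largest number such that
\[
h\in V,\ \norm h_H\le\sigma\quad\Longrightarrow\quad\norm{h_{ij}}\le\tfrac12\norm{z_{ij}}\ \text{ for all external pairs}.
\]
For a block $C$, an index $i\in C$ and a flow $\tilde u$ on $C$, put
\begin{align*}
b_i&=r_i(a_i-z_i)-\sum_{k\notin C}w_{ik}\hat z_{ik},\\
E_C&=\sum_{i\in C}\Big(\norm{b_i-(\dv_C\tilde u)_i}+3\nu\sqrt{r_i}+6\nu\sum_{k\notin C}\sqrt{w_{ik}/\norm{z_{ik}}}\Big).
\end{align*}
The test checks two conditions, with flows $\tilde u$ constructed in Section~\ref{sec:flows}.

\medskip\noindent\textbf{\textit{Separation condition}:} $3\nu\le\sigma$.

\medskip\noindent\textbf{\textit{Cohesion condition}:} On every block $C$ with $|C|\ge2$, the flow $\tilde u$ is feasible, and the pairs with $w_{ij}(1-\norm{\tilde u_{ij}})>E_C$ form a connected graph on $C$.

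\medskip\noindent
The test reports `success' and returns $\cP$ if some candidate $\cP$ satisfies both conditions. Otherwise it reports `failure'. It needs no knowledge of $K$, $\rho$ or $f^*$.

\subsection{Constructing the flows}\label{sec:flows}

\paragraph{Primal-dual version.} Here all weights are positive and a feasible flow $u$ is given. On each block $C$ we perform the following \emph{repair}.
\begin{enumerate}
\item For distinct $i,j,k\in C$, let $o_{ijk}$ be the center of the smallest ball containing $u_{ij},u_{jk},u_{ki}$. Set
\[
u'_{ij}=u_{ij}-\frac1{N^2w_{ij}}\sum_{k\in C\setminus\{i,j\}}o_{ijk},\qquad M_{ij}=I-u'_{ij}(u'_{ij})^T .
\]
\item Solve the linear system $\sum_{j\in C}w_{ij}M_{ij}y_{ij}=(\dv_Cu')_i$, $i\in C$, for a configuration $y$. Reject the candidate if there is no solution.
\item With $\Gamma=\max_{i,j\in C}\ip{y_{ij}}{M_{ij}y_{ij}}$ and $t=1/(1+2\Gamma)$, set
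\[
\tilde u_{ij}=(1-t)u'_{ij}+tM_{ij}y_{ij}.
\]
\end{enumerate}

\paragraph{Primal-only version.} Here the weights are arbitrary and the user supplies an integer budget $T\ge2$. For each $s=2^{-1},2^{-2},\dots,2^{-\lceil\log_2T\rceil}$, apply $T$ steps of the accelerated projected gradient method, starting at zero, to
\begin{equation}\label{eq:aux}
\min\ \Phi(\tilde u)=\frac12\sum_{i\in C}\norm{b_i-(\dv_C\tilde u)_i}^2\quad\text{subject to}\quad\norm{\tilde u_{ij}}\le1-s .
\end{equation}
A block passes if one of the resulting flows meets the cohesion condition.

For a convex objective with $L$-Lipschitz gradient, $T$ steps of length $1/L$ leave an error of at most $2LD^2/(T+1)^2$, where $D$ is the initial distance to a minimizer \cite[Theorem 4.4]{BT}. In \eqref{eq:aux} we may take $L=N^3$, and $D\le N$. The error is therefore at most $2N^5/T^2$.

\subsection{Correctness}

\begin{lemma}\label{lem:model}
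If $h\in V$ and $\norm h_H\le\sigma$, then
$\frac13\norm h_H^2\le f(z+h)-f(z)-\ip gh\le\norm h_H^2$.
\end{lemma}

\begin{proof}
The quadratic part of $f$ contributes $\frac12\sum_ir_i\norm{h_i}^2$. With $y=z_{ij}+h_{ij}$, an external pair contributes $w_{ij}$ times
\[
\norm y-\ip{\hat z_{ij}}y=\frac{\norm{h_{ij}\wedge\hat z_{ij}}^2}{\norm y+\ip{\hat z_{ij}}y}.
\]
The denominator lies between $\norm{z_{ij}}$ and $3\norm{z_{ij}}$. Now compare with \eqref{eq:H}.
\end{proof}

\begin{theorem}\label{thm:sound}
If a candidate $\cP$ satisfies both conditions, then $\cP=\cP(a)$ and the instance is stable.
\end{theorem}

\begin{proof}
Let $\bar x$ minimize $f$ on $V$. By Lemma~\ref{lem:model}, $f(z+h)\ge f(z)$ whenever $\norm h_H=3\nu$. Strict convexity gives $\norm{\bar x-z}_H\le3\nu$; if $\nu=0$, this holds because $g=0$. By the separation condition, $\bar x_{ij}\ne0$ for all external pairs.

Put $h=\bar x-z$. For an external pair, the tangent of the angle between $\bar x_{ik}$ and $z_{ik}$ is at most $2\norm{h_{ik}\wedge\hat z_{ik}}/\norm{z_{ik}}$. So \eqref{eq:H} gives
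\[
r_i\norm{h_i}\le3\nu\sqrt{r_i},\qquad
w_{ik}\Big\|\frac{\bar x_{ik}}{\norm{\bar x_{ik}}}-\hat z_{ik}\Big\|\le6\nu\sqrt{w_{ik}/\norm{z_{ik}}}.
\]
Define $\bar b_i$ in the same way as $b_i$, with $\bar x$ in place of $z$, and put $e_i=\bar b_i-(\dv_C\tilde u)_i$. Then $\sum_{i\in C}\norm{e_i}\le E_C$. Also $\sum_{i\in C}e_i=0$, because $\bar x$ is stationary on $V$. In particular $e_i=0$ on a singleton block.

On any other block, choose a spanning tree of the graph in the cohesion condition. For a tree edge $ij$, add to $\tilde u_{ij}$ the sum of the $e_l$ on the side of the tree containing $i$, divided by $w_{ij}$. The change has norm at most $E_C/w_{ij}<1-\norm{\tilde u_{ij}}$, so the new flow is feasible. Its divergence on $C$ is $\bar b$. Together with the unit vectors of $\bar x$ on the external pairs, these flows satisfy \eqref{eq:kkt}. Hence $\bar x=x^*$ and $\cP=\cP(a)$.

Finally, $\bar x$ and $\bar b$ vary continuously with $a$, and the inequalities on the tree edges are strict. The same construction therefore works for all nearby data, so $\rho>0$.
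\end{proof}

\section{Properties of stable instances}\label{sec:prop}

Throughout this section $\rho>0$, there are $K$ clusters, and
\[
\theta=\frac\rho{2N^3}=\frac{8N}\kappa .
\]

\begin{lemma}\label{lem:perturb}
Let $z$ be a configuration with $\norm{z-x^*}_\infty\le\epsilon$. Suppose that $\norm{\hat z_{ij}-u^*_{ij}}\le\epsilon$ whenever $z_{ij}\ne0$ and $w_{ij}>0$. Then $z$ is the minimizer for some data $a'$ with $\norm{a'-a}_\infty\le(1+N^3)\epsilon$. If $\epsilon\le\theta$, then $z_i=z_j$ holds exactly when $x_i^*=x_j^*$.
\end{lemma}

\begin{proof}
Put $u_{ij}=\hat z_{ij}$ if $z_{ij}\ne0$, and $u_{ij}=u_{ij}^*$ otherwise. Define $a_i'=z_i+(\dv u)_i/r_i$, so that \eqref{eq:kkt} holds. The bound follows from $\sum_jw_{ij}/r_i\le N^3$. The last claim follows from $(1+N^3)\theta<\rho$.
\end{proof}

\subsection{Slack within clusters}

\begin{lemma}\label{lem:margin}
For every cluster $C$ and every configuration $y$ on $C$,
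\begin{equation}\label{eq:margin}
\sum_{i<j\in C}w_{ij}\big(\norm{y_{ij}}-\ip{u^*_{ij}}{y_{ij}}\big)\ge\frac\rho N\diam y .
\end{equation}
The pairs of positive weight connect $C$. Moreover, some flow $u^\circ$ on $C$ has $\dv_Cu^\circ=\dv_Cu^*$ and $\norm{u^\circ_{ij}}\le1-\rho/N^4$ for all $i,j\in C$.
\end{lemma}

\begin{proof}
Let $\norm{y_{kl}}=\diam y>0$ and $0<t<\rho/N$. Add $t\hat y_{kl}/r_k$ to $a_k$, and subtract $t\hat y_{kl}/r_l$ from $a_l$. The clusters do not change. On configurations that are constant on clusters, the objective changes by a constant, so the minimizer is still $x^*$.

A flow $u$ satisfying \eqref{eq:kkt} for the new data thus agrees with $u^*$ between clusters. Hence $\dv_C(u-u^*)$ equals $t\hat y_{kl}$ at $k$, equals $-t\hat y_{kl}$ at $l$, and vanishes elsewhere. Pairing with $y$ gives $\sum_{i<j\in C}w_{ij}\ip{u_{ij}-u^*_{ij}}{y_{ij}}=t\diam y$. Since $u$ is feasible, letting $t\to\rho/N$ proves \eqref{eq:margin}.

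Connectivity follows by taking $y$ constant on each component. For the last claim, let $J(y)=\sum_{i<j\in C}w_{ij}\norm{y_{ij}}\le N^3\diam y$. By \eqref{eq:margin}, $\ip{\dv_Cu^*}y\le(1-\rho/N^4)J(y)$ for all $y$. The right side is the support function of the compact convex set $\{\dv_Cu:\norm{u_{ij}}\le1-\rho/N^4\}$, which therefore contains $\dv_Cu^*$.
\end{proof}

\subsection{Distance between clusters}

\begin{theorem}\label{thm:ident}
Suppose $f(x)-f^*\le\mu\le\kappa^{-K}$, and put $q=\kappa^{1-K}$. Then $\norm{x_{ij}}\le N\mu/\rho\le q$ if $i,j$ are in the same cluster, and $\norm{x_{ij}}>q$ otherwise. In particular, $\cP(a)=\cP_q(x)$ is a candidate.
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq:excess} and \eqref{eq:margin}. Suppose the second fails. Then $K\ge2$, and $\cP_q(x)$ has at most $K-1$ blocks. Put $t_0=q$, and let $t_1<\dots<t_m$ be the larger values of $t$ at which $\cP_t(x)$ changes. We have $m\le K-2$. Let $s$ be the first index such that $s=m$ or $t_{s+1}>\kappa t_s$, and put $t=t_s$. Then
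\[
q\le t\le\kappa^{K-2}q=1/\kappa,
\]
and pairs in different blocks of $\cP_t(x)$ satisfy $\norm{x_{ij}}>\kappa t\ge\kappa^{2-K}$.

Let $z$ give each block of $\cP_t(x)$ the value of $x$ at its first index. Then $\norm{z-x}_\infty\le Nt\le\theta/8$. By \eqref{eq:excess}, $\norm{x-x^*}_\infty\le\sqrt{2N\mu}\le\sqrt{2N}/\kappa\le\theta/8$. For a pair of positive weight in different blocks, \eqref{eq:elem} and \eqref{eq:excess} give
\[
\norm{\hat z_{ij}-\hat x_{ij}}\le\frac{4Nt}{\kappa t}=\frac\theta2,\qquad
\norm{\hat x_{ij}-u^*_{ij}}\le\sqrt{\frac{2N\mu}{\kappa^{2-K}}}\le\frac\theta8 .
\]
By Lemma~\ref{lem:perturb}, $z$ takes $K$ distinct values. It takes at most $K-1$, a contradiction.
\end{proof}

\subsection{Curvature between clusters}

\begin{lemma}\label{lem:curv}
Suppose that the distinct values of $x^*$ are at least $q$ apart, where $0<q\le1$. Then $\sigma(x^*)$, computed for the partition $\cP(a)$, satisfies $\sigma(x^*)^2\gtrsim q^2$. If all weights are positive, then also $\sigma(x^*)^2\gtrsim\rho^4q$.
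\end{lemma}

The first bound uses only strong convexity. The second uses the curvature of the norms, and it is what brings the exponent down from about $2K$ to about $K$. The proof is in Appendix~\ref{app:curv}.

\section{Test guarantee}\label{sec:guarantee}

By Theorem~\ref{thm:sound}, a successful test is always correct, and success is possible only on stable instances. We now show that on every stable instance, accuracy alone forces success.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds for every stable instance of \eqref{eq:son} with $K$ clusters and condition number $\kappa$.
\begin{enumerate}
\item[(a)] If all $w_{ij}$ are positive, the primal-dual test succeeds on every point $x$ and feasible flow $u$ with
\[
f(x)-\psi(u)\le\lambda^2N^{-c}\kappa^{-(K+8)} .
\]
\item[(b)] For arbitrary $w_{ij}\ge0$, the primal-only test with budget $T\ge N^c\kappa$ succeeds on every point $x$ with
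\[
f(x)-f^*\le\lambda^2N^{-c}\kappa^{-(2K+1)} .
\]
If all $w_{ij}$ are positive, $2K+1$ may be replaced by $K+4$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Suppose the weights are multiplicative and $\lambda$ is not a fusion value. For any algorithm whose feasible primal-dual iterates have gap tending to zero, the primal-dual test succeeds on all but finitely many iterates. For any algorithm with $x^{(k)}\to x^*$, so does the primal-only test with budget $T=k$.

For the weights in Theorem~\ref{thm:generic}, the primal-only statement holds for almost every $a$ and all but finitely many $\lambda$. The primal-dual statement does too if those weights are all positive.
\end{corollary}

This is immediate from Theorem~\ref{thm:main}, Lemma~\ref{lem:mult} and Theorem~\ref{thm:generic}.

\subsection{Slack of the repaired flow}

Lemma~\ref{lem:margin} shows that a flow with slack exists, but the solver's flow may be far from it. The next lemma, proved in Appendix~\ref{app:repair}, shows that the repair produces one.

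\begin{lemma}\label{lem:repair}
Let $|C|\ge2$, let all weights on $C$ be positive, and let $0<\tau\le1$. Suppose that $u$ is a feasible flow on $C$ with
\begin{equation}\label{eq:tau}
\max_{i,j\in C}\big(\norm{y_{ij}}-\ip{u_{ij}}{y_{ij}}\big)\ge\tau\diam y\quad\text{for every configuration $y$ on $C$}.
\end{equation}
Then the linear system of the repair is solvable, $\dv_C\tilde u=\dv_Cu$, and $1-\norm{\tilde u_{ij}}\gtrsim\tau^4$ for all $i,j\in C$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Take $\lambda=1$, and let $\mu$ be the right side of the assumed bound. In all cases $f(x)-f^*\le\mu\le\kappa^{-K}$. Put $q=\kappa^{1-K}$ and $\epsilon=\sqrt{\mu/(\rho q)}$. Since $1/\kappa\le\rho$,
\begin{equation}\label{eq:eps}
\epsilon\le N^{-c/2}\cdot
\begin{cases}
\rho^4&\text{in (a)},\\
\rho\sqrt q&\text{in (b) with exponent }2K+1,\\
\rho^2&\text{in (b) with exponent }K+4 .
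\end{cases}
\end{equation}
The constants hidden in $\lesssim$ below do not depend on $c$, which we take sufficiently large.

\emph{The candidate.} By Theorem~\ref{thm:ident}, $\cP(a)$ is a candidate. Its point $z$ satisfies $\norm{z-x}_\infty\le N\mu/\rho$, and $\norm{z_{ij}}>q$ for external pairs. Also $\norm{z-x^*}_\infty\le\norm{x-x^*}_\infty\le\sqrt{2N\mu}$. Each function $y\mapsto\norm y-\ip{u^*_{ij}}y$ is $2$-Lipschitz, so \eqref{eq:excess} gives
\[
f(z)-f^*\le\mu'\quad\text{for some }\ 0<\mu'\lesssim\mu/\rho=q\epsilon^2 .
\]
Applying \eqref{eq:excess} and \eqref{eq:elem} to $z$, we obtain
\begin{equation}\label{eq:close}
\norm{z-x^*}_\infty\lesssim\epsilon,\qquad\norm{\hat z_{ij}-u^*_{ij}}\lesssim\epsilon\quad\text{for external pairs with }w_{ij}>0 .
\end{equation}

\emph{Separation.} By \eqref{eq:close} and Lemma~\ref{lem:perturb}, $z$ is the exact minimizer for data within distance $\rho/2$ of $a$. These data have stability radius at least $\rho/2$. Lemma~\ref{lem:curv}, applied to them, gives $\sigma(z)^2\gtrsim q^2$, and $\sigma(z)^2\gtrsim\rho^4q$ for positive weights. In each case of \eqref{eq:eps} it follows that $6\sqrt{\mu'}\le\sigma(z)$.

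Choose $h\in V$ with $\norm h_H=\sqrt{\mu'}$ and $\ip gh=-\nu\sqrt{\mu'}$. Lemma~\ref{lem:model} gives
\[
-\mu'\le f(z+h)-f(z)\le-\nu\sqrt{\mu'}+\mu' .
\]
Hence $\nu\le2\sqrt{\mu'}$, and the separation condition holds.

Now let $C$ be a cluster with $|C|\ge2$. By \eqref{eq:kkt} and \eqref{eq:close}, $\norm{b-\dv_Cu^*}_\infty\lesssim\epsilon$ on $C$. Since $\nu\lesssim\epsilon\sqrt q$, the terms of $E_C$ that contain $\nu$ sum to $\lesssim\epsilon$.

\emph{Cohesion in case (a).} We have $f^*-\psi(u)\le\mu$. Theorem~\ref{thm:ident}, applied to $x^*$, gives $\norm{x^*_{ij}}>q$ for external pairs. Thus \eqref{eq:gap} at $(x^*,u)$ and \eqref{eq:elem} give $\norm{\dv(u-u^*)}_\infty\le\sqrt{2N\mu}$, and $\norm{u_{ij}-u^*_{ij}}\le\sqrt{2N\mu/q}$ for external pairs. Consequently
\[
\norm{\dv_C(u-u^*)}_\infty\lesssim\epsilon .
\]
A divergence sums to zero over $C$, so $|\ip{\dv_C(u-u^*)}y|\lesssim\epsilon\diam y$. Therefore \eqref{eq:margin} holds for $u$ with $\rho/(2N)$ in place of $\rho/N$. The weights on $C$ sum to at most $N^3$, so \eqref{eq:tau} holds with $\tau=\rho/(2N^4)$.

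By Lemma~\ref{lem:repair}, every pair in $C$ has $w_{ij}(1-\norm{\tilde u_{ij}})\gtrsim\rho^4$. The repair preserves the divergence, so $E_C\lesssim\epsilon\le N^{-c/2}\rho^4$. The cohesion condition holds.

\emph{Cohesion in case (b).} One of the values of $s$ that the test tries lies in $(\rho/(2N^4),\rho/N^4]$. For this $s$, the flow $u^\circ$ of Lemma~\ref{lem:margin} is feasible for \eqref{eq:aux}, and $\Phi(u^\circ)\lesssim\epsilon^2$. The computed flow therefore has $\Phi(\tilde u)\lesssim\epsilon^2+T^{-2}$, and
\[
E_C\lesssim\epsilon+1/T\le2N^{-c/2}\rho .
\]
Every pair of positive weight has $w_{ij}(1-\norm{\tilde u_{ij}})\ge s/N\gtrsim\rho$. These pairs connect $C$ by Lemma~\ref{lem:margin}, so the cohesion condition holds.
\end{proof}

\subsection{Complexity}

Let $B_{ij}$ be the map $h\mapsto h_{ij}$ on $V$. We have $\nu^2=\ip g{H^{-1}g}$, and the separation condition is equivalent to the $d\times d$ matrix inequalities
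\[
36\nu^2B_{ij}H^{-1}B_{ij}^T\preceq\norm{z_{ij}}^2I\quad\text{for all external pairs}.
\]
Each center $o_{ijk}$ is a midpoint or a circumcenter and costs $O(d)$ operations. One candidate thus costs $O(n^3d^3)$ arithmetic operations, comparisons and square roots. The whole primal-dual test costs $O(n^4d^3)$, whatever the value of $\kappa$. The primal-only test costs $O(n^4d^3+n^3dT\log T)$.

Any convergence rate now gives an iteration bound for certification. For example, short-step path following for a second-order cone program with $m$ cones halves the gap every $O(\sqrt m)$ iterations from a well-centered feasible start \cite{MT}. The formulation of \eqref{eq:son} has $m=O(n^2)$. With positive weights and initial gap $\mu_{\rm init}$, the clusters are certified after
\[
O\big(nK\log\kappa+n\log(2+\mu_{\rm init}/\lambda^2)\big)
\]
iterations. As noted in \cite[Section 6]{JV}, the earlier guarantee does not cover this method.

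For multiplicative weights, Lemma~\ref{lem:mult} gives $\log\kappa=O(\log N+\log(2+\lambda/\Delta))$. There is also a bound that does not involve $\Delta$. Given any $\lambda>0$ and $0<\epsilon\le1$, one of the $n$ values $\lambda(1+k\epsilon/n)$, $0\le k<n$, is at least $\lambda\epsilon/(2n)$ away from all of the at most $n-1$ fusion values. At that value, $\log\kappa=O(\log(N/\epsilon))$.

\section{Lower bounds}\label{sec:lower}

\subsection{The exponent}

\begin{theorem}\label{thm:lower}
Fix $K\ge2$, and take $n=K$, $d=2$, $\lambda=1$ and unit weights. For every sufficiently small $\epsilon>0$, there are data with $K$ clusters for which $\rho$ and $\Delta$ are $\Theta(\epsilon)$ and the following hold.
\begin{enumerate}
\item[(i)] Some feasible pair $(x',u)$ has gap $O(\epsilon^K)$ and $x'_1=x'_2$.
\item[(ii)] Some feasible pair with gap $\epsilon^{2K-2}/4$ violates the separation condition of \cite{JV} for the true clusters.
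\end{enumerate}
The implied constants depend only on $K$.
\end{theorem}

Our candidates keep coincident points of the iterate together, as do both candidate rules of \cite{JV}. By (i), no test with this property can have an exponent below $K$. So the exponent in Theorem~\ref{thm:ident} is optimal, and the one in Theorem~\ref{thm:main}(a) is within $8$ of optimal for such tests.

\begin{proof}
Put $x_1=0$. For $2\le m\le K$, put $x_m=(\epsilon^{K+1-m},0)$ if $m$ is even and $x_m=(0,\epsilon^{K+1-m})$ if $m$ is odd. Let $a_i=x_i+\sum_{j\ne i}\hat x_{ij}$. By \eqref{eq:kkt}, $x^*=x$ and $u^*_{ij}=\hat x_{ij}$.

Let $|C|\ge2$ and $J=\sum_{i<j\in C}\norm{x_{ij}}$. Pairing the equations that define $\Lambda(C)$ with $x$ gives
\[
\Lambda(C)J\ge\sum_{i\in C}\ip{a_i-\bar a_C}{x_i}
=J+\frac1{|C|}\sum_{i<j\in C}\Big(\norm{x_{ij}}^2+\sum_{k\notin C}\ip{\hat x_{ik}-\hat x_{jk}}{x_{ij}}\Big).
\]
Every term is nonnegative, since
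\[
\ip{\hat x_{ik}-\hat x_{jk}}{x_{ij}}=(\norm{x_{ik}}+\norm{x_{jk}})(1-\ip{\hat x_{ik}}{\hat x_{jk}}).
\]
Let $m=\max C$, let $\ell=\norm{x_m}$, and take $i\in C\setminus\{m\}$. Then $J=\Theta(\ell)$. If $m=K$, the term $\norm{x_{im}}^2$ is $\Theta(\epsilon\ell)$. If $m<K$, take $k=m+1$. The point $x_k$ is at distance $\Theta(\ell/\epsilon)$ from $x_i$ and $x_m$ and sees them at an angle $(1+o(1))\epsilon$, so its term is $\Theta(\epsilon\ell)$. In both cases $\Lambda(C)\ge1+\Omega(\epsilon)$. Hence $\Delta=\Omega(\epsilon)$, and Lemma~\ref{lem:mult} gives $\rho\ge\min\{1,\Delta\}=\Omega(\epsilon)$.

Obtain $x'$ from $x$ by moving $x_2$ to $0$. By \eqref{eq:excess} and \eqref{eq:elem}, the gap of $(x',u^*)$ is
\[
\tfrac12\norm{x_2}^2+\sum_{k\ge3}\tfrac12\norm{x_k}\,\norm{\hat x_{1k}-\hat x_{2k}}^2
\le\tfrac12\norm{x_2}^2+\sum_{k\ge3}\frac{2\norm{x_2}^2}{\norm{x_k}}=O(\epsilon^K).
\]
This proves (i). By Theorem~\ref{thm:ident} this gap exceeds $\kappa^{-K}$, so $\rho=O(\epsilon)$, and hence $\Delta=O(\epsilon)$.

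For the clusters $\{1\}$ and $\{2\}$, the separation condition of \cite{JV} at the point $x$ requires the gap to be less than $\norm{x_{12}}^2/4=\epsilon^{2K-2}/4$. As $t$ decreases from $1$ to $0$, the gap of $(x,tu^*)$ varies continuously from $0$ to $f(x)\ge\epsilon$. This proves (ii).
\end{proof}

\subsection{Failure of the earlier test under AMA}

Take unit weights, $d=1$, $a=(5,0,-5)$ and $\lambda=3$. The only fusion value is $5/2$, so the instance is stable and has one cluster. AMA \cite{ChiLange} with step $1/3$ sets $x=a-\lambda\dv u$ and replaces $\lambda u_{ij}$ by the projection of $\lambda u_{ij}+x_{ij}/3$ onto $[-3,3]$. Starting from $u=0$, induction shows that after $k\ge1$ steps
\[
\lambda u_{13}=3,\qquad\lambda u_{12}=\lambda u_{23}=2-t_k,\qquad x=(t_k,0,-t_k),\qquad t_k=\tfrac13\big(\tfrac23\big)^{k-1}.
\]
The gap $2t_k(1+t_k)$ tends to zero geometrically.

For the true cluster, the subgradients in the test of \cite{JV} reduce to $\lambda u_{ij}+x_{ij}/3$, and that test requires their norms to be at most $\lambda$. For the pair $(1,3)$ the value is $3+2t_k/3>\lambda$. So the test fails at every iteration, and it has to be changed if general primal-dual algorithms are to be covered.

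\section{Discussion}

We have shown that the clusters of any stable instance of \eqref{eq:son} can be certified from any sufficiently accurate point. For positive weights, the accuracy needed by tests that read candidates from the iterate is determined up to an additive constant in the exponent.

The results have three limitations. First, our test costs more than that of \cite{JV}, and we have not evaluated it numerically. Since both tests are correct, one can try the cheaper test first. Second, when some weights vanish, our exponent for certification is $2K+1$ against a lower bound of $K$, and the cost of the test depends on $\kappa$. Third, the test cannot succeed on unstable instances, which include the fusion values. We therefore do not settle the remaining question of \cite{JV}, about instances with no strictly complementary solution. A certificate for an unstable instance would have to use the data exactly.

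\appendix

\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}

We use three standard facts \cite{BCR}. Sets defined by first-order formulas over the reals are semialgebraic. The boundary of a semialgebraic set has measure zero. A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial.

Fix a graph $G$. Let $\mathcal B$ be the set of pairs $(a,w)$, with $w$ positive exactly on the edges of $G$, that are unstable at $\lambda=1$. This set is semialgebraic, and $(a,w)$ is unstable at $\lambda$ exactly when $(a,\lambda w)\in\mathcal B$. For each $w$, the section of $\mathcal B$ is the union of the boundaries of the finitely many sets $\{a:\cP(a)=\cP\}$. It therefore has measure zero.

In case (i), Fubini's theorem shows that for almost every $a$, the set $\{\lambda:(a,\lambda w)\in\mathcal B\}$ has measure zero. Being semialgebraic, it is finite.

In case (ii), there are finitely many graphs, so it is enough to treat a fixed $G$. By Fubini's theorem $\mathcal B$ has measure zero, so some nonzero polynomial $F(a,w)$ vanishes on it. Choose a nonzero component $\sum_\alpha F_\alpha(a)w^\alpha$ of $F$ that is homogeneous in $w$, listing only nonzero $F_\alpha$. One coefficient of the polynomial $\lambda\mapsto F(a,\lambda w(a))$ is then
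\[
A(a)=\sum_\alpha F_\alpha(a)e^{-\phi S_\alpha(a)},\qquad S_\alpha(a)=\sum_{ij\in G}\alpha_{ij}\norm{a_{ij}}^2 .
\]
The quadratic forms $S_\alpha$ are distinct, as their cross terms show. Choose $a^0$ at which their values are distinct and no $F_\alpha$ vanishes. Along $a=ta^0$ with $t\to\infty$, the term with the smallest $S_\alpha(a^0)$ dominates. So the real analytic function $A$ is not identically zero, and its zero set has measure zero. For $a$ outside that set, $F(a,\lambda w(a))$ has finitely many roots $\lambda$. \qed

\section{Proof of Lemma \ref{lem:curv}}\label{app:curv}

If $K=1$ then $\sigma=\infty$, so let $K\ge2$. Write $x=x^*$, and let $h\in V$ have $\norm h_H=1$. For external pairs put $\zeta_{ij}=\norm{h_{ij}}/\norm{x_{ij}}$. If $Z$ bounds all the $\zeta_{ij}$ for all such $h$, then $\sigma\ge1/(2Z)$. By \eqref{eq:H}, $\norm{h_i}\le\sqrt N$. Hence $\zeta_{ij}\le2\sqrt N/q$, which proves the first bound.

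Now let all weights be positive, and put $\alpha=\sqrt{N/q}$. By \eqref{eq:H},
\begin{equation}\label{eq:par}
\norm{h_i}\le\alpha,\qquad\norm{h_{ij}\wedge x_{ij}}\le\sqrt N\norm{x_{ij}}^{3/2}\le\alpha\norm{x_{ij}}^2\quad\text{for all }i,j.
\end{equation}
Constants in $O(\cdot)$ are absolute in this appendix. We prove the following claim.
\begin{quote}
If $0<\norm{x_{ij}}<\theta/2$, then some $k$ satisfies $\norm{x_{ik}}>\norm{x_{ij}}$ and $\zeta_{ij}\le\zeta_{ik}+O(K\alpha/\theta^2)$.
\end{quote}
After at most $K$ applications of the claim we reach a pair of length at least $\theta/2$, whose ratio is at most $4\alpha/\theta$. So $Z=O(K^2\alpha/\theta^2)$, and $\sigma^2\gtrsim\rho^4q$ as required.

\emph{Finding a wide triangle.} Only differences matter from here on, so translate to make $x_i=h_i=0$. Put $\ell=\norm{x_j}$. Since $x$ takes $K$ values, one of them zero, there is an $R$ with $\ell\le R\le2\ell-\ell/K$ such that no $\norm{x_l}$ lies in $(R,R+\ell/K]$.

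Move every point with $\norm{x_l}\le R$ to $0$. This merges two clusters and moves no point by more than $\theta$. By Lemma~\ref{lem:perturb}, the direction of some pair that stays distinct changes by more than $\theta$. Hence there are $l,k$ with
\[
\norm{x_l}\le R<D:=\norm{x_k},\qquad\norm{\hat x_k-\hat x_{kl}}>\theta .
\]
By \eqref{eq:elem}, $D\le4\ell/\theta$. By the choice of $R$, $\norm{x_{kl}}\ge D-R\ge D/(2K)$. The angle between $x_k$ and $x_{kl}$ is acute, so its sine is at least $\theta/2$. With $v=\hat x_k$ and $\beta=\theta/(4K)$, we obtain
\begin{equation}\label{eq:wide}
\norm{v\wedge x_l}=\norm{v\wedge x_{kl}}\ge\beta D .
\end{equation}

\emph{Rigidity of four points.} Let $s,s'$ range over $\{i,j,k,l\}$, and note that $\norm{x_s}\le D$. Put $\chi=\ip{h_k}v/D$ and $h'=h-\chi x$. Then $|\chi|\le\zeta_{ik}$, and \eqref{eq:par} gives
\[
\norm{h'_k}\le\alpha D,\qquad\norm{h'_{ss'}\wedge x_{ss'}}\le4\alpha D^2 .
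\]
The identity
\[
h'_s\wedge x_k=h'_s\wedge x_s-h'_{sk}\wedge x_{sk}-h'_k\wedge x_{sk}
\]
shows that $\norm{h'_s\wedge v}=O(\alpha D)$. So $h'_s=t_sv+O(\alpha D)$, where $t_s=\ip{h'_s}v$ and $t_i=0$. It follows that
\[
|t_s-t_{s'}|\,\norm{v\wedge x_{ss'}}=O(\alpha D^2).
\]
Taking $(s,s')=(l,i)$ and using \eqref{eq:wide}, we get $|t_l|=O(\alpha D/\beta)$. Again by \eqref{eq:wide}, one of $\norm{v\wedge x_{ji}}$ and $\norm{v\wedge x_{jl}}$ is at least $\beta D/2$. In either case $|t_j|=O(\alpha D/\beta)$. Therefore
\[
\zeta_{ij}\le|\chi|+\frac{\norm{h'_j}}\ell\le\zeta_{ik}+O\Big(\frac{\alpha D}{\beta\ell}\Big)\le\zeta_{ik}+O\Big(\frac{K\alpha}{\theta^2}\Big),
\]
which proves the claim. \qed

\section{Proof of Lemma \ref{lem:repair}}\label{app:repair}

All indices in this appendix belong to $C$.

\subsection{The pass over triangles}

Let $R_{ijk}\le1$ be the radius of the smallest ball containing $v_1=u_{ij}$, $v_2=u_{jk}$ and $v_3=u_{ki}$. Put $\xi_{ijk}=(1-R_{ijk}^2)^{1/2}$. The center is a convex combination $o_{ijk}=\sum_m\pi_mv_m$ of those $v_m$ that lie on the boundary of the ball. Hence $\sum_m\pi_m\norm{v_m}^2=\norm{o_{ijk}}^2+R_{ijk}^2$, that is,
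\begin{equation}\label{eq:ball}
\norm{o_{ijk}}^2+\sum_m\pi_m(1-\norm{v_m}^2)=\xi_{ijk}^2 .
\end{equation}

Exchanging two indices changes the sign of $o_{ijk}$ and preserves $\xi_{ijk}$. So $u'$ is a flow, and $\dv_Cu'=\dv_Cu$. Put $\omega=1/(N^2w_{ij})\in[N^{-3},N^{-1}]$. The vector $u'_{ij}$ is a convex combination of $u_{ij}$ and the vectors $u_{ij}-o_{ijk}$, each of the latter having coefficient $\omega$. Convexity of the squared norm and \eqref{eq:ball} give
\begin{equation}\label{eq:pass}
1-\norm{u'_{ij}}^2\ \ge\ \omega\sum_k\xi_{ijk}^2\ \ge\ \norm{u'_{ij}-u_{ij}}^2 .
\end{equation}
In particular $u'$ is feasible, and $0\preceq M_{ij}\preceq I$.

\subsection{The linear system is well conditioned}

Define
\[
Q(y)=\sum_{i<j}w_{ij}\ip{y_{ij}}{M_{ij}y_{ij}},\qquad
\beta=\frac\tau{100N},\qquad\eta=\frac{\tau\beta}{200},\qquad\gamma=\frac{\eta^2}{N^4}.
\]
We claim that
\begin{equation}\label{eq:Q}
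Q(y)\ge\gamma(\diam y)^2\quad\text{for every configuration }y.
\end{equation}
Suppose instead that $\diam y=1$ and $Q(y)<\gamma$. We will contradict \eqref{eq:tau}.

Every pair satisfies $\norm{y_{ij}}^2-\ip{u'_{ij}}{y_{ij}}^2\le\eta^2/N^3$, and hence also $\norm{y_{ij}}^2(1-\norm{u'_{ij}}^2)\le\eta^2/N^3$. Choose signs $s_{ij}=s_{ji}\in\{\pm1\}$ with $s_{ij}\ip{u'_{ij}}{y_{ij}}\ge0$. Then
\[
\big\|\,\norm{y_{ij}}u'_{ij}-s_{ij}y_{ij}\big\|^2\le2\big(\norm{y_{ij}}^2-\ip{u'_{ij}}{y_{ij}}^2\big)\le2\eta^2/N^3 .
\]
Combining these bounds with \eqref{eq:pass} and $1+\sqrt2\le N^{3/2}$, we obtain
\begin{equation}\label{eq:near}
\xi_{ijk}\norm{y_{ij}}\le\eta,\qquad\big\|\,\norm{y_{ij}}u_{ij}-s_{ij}y_{ij}\big\|\le\eta .
\end{equation}

\paragraph{Case 1: no line is within distance $\beta$ of all the points $y_i$.}
We first show that
\begin{equation}\label{eq:sign}
\norm{y_{ij}\wedge y_{ik}}>6\eta\quad\Longrightarrow\quad s_{ij}=s_{jk}=s_{ki}.
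\end{equation}
Let $e_1,e_2,e_3$ be the sides $y_{ij},y_{jk},y_{ki}$, with signs $s_1,s_2,s_3$ and largest length $L\le1$. Put $p_m=\pi_m/\norm{e_m}$ and $p=\max_mp_m\ge1/(3L)$. By \eqref{eq:ball} and \eqref{eq:near},
\[
\Big\|\sum_mp_ms_me_m\Big\|\le\norm{o_{ijk}}+\eta\sum_mp_m\le\frac\eta L+3\eta p\le6\eta p .
\]
If the signs are not all equal, relabel so that $p_1=p$ and $s_2\ne s_1$. Take the exterior product with $e_3$ and use $e_2\wedge e_3=-e_1\wedge e_3$. This gives $(p_1+p_2)\norm{e_1\wedge e_3}\le6\eta p$, which contradicts the hypothesis of \eqref{eq:sign}.

Next we show that
\begin{equation}\label{eq:sign2}
\norm{y_{ij}}\ge\tau/3,\quad\norm{y_{ik}}\ge1/2\quad\Longrightarrow\quad s_{ij}=s_{ik}.
\end{equation}
By \eqref{eq:sign} we may assume $\norm{y_{ij}\wedge y_{ik}}\le6\eta$. Then $\hat y_{ij}$ is within $36\sqrt2\,\eta/\tau\le\beta/2$ of $\hat y_{ik}$ or of $-\hat y_{ik}$. By the case assumption, some $l$ has $\norm{y_{il}\wedge\hat y_{ik}}>\beta$, and so $\norm{y_{il}\wedge\hat y_{ij}}>\beta/2$. Both $\norm{y_{il}\wedge y_{ik}}$ and $\norm{y_{il}\wedge y_{ij}}$ then exceed $\tau\beta/6>6\eta$. By \eqref{eq:sign}, $s_{ij}=s_{il}=s_{ik}$.

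Let $\norm{y_{k_1k_2}}=1$ and $s=s_{k_1k_2}$. For every $i$, some $k\in\{k_1,k_2\}$ has $\norm{y_{ik}}\ge1/2$. Applying \eqref{eq:sign2} at $i$ and then at $k$ shows that $s_{ij}=s_{ik}=s$ whenever $\norm{y_{ij}}\ge\tau/3$. For these pairs, \eqref{eq:near} gives $\norm{y_{ij}}-\ip{u_{ij}}{sy_{ij}}\le\eta<\tau$. For all other pairs this quantity is at most $2\tau/3$. So the configuration $sy$ violates \eqref{eq:tau}.

\paragraph{Case 2: all the points $y_i$ are within distance $\beta$ of a line.}
Let $v$ be a unit vector along the line. The numbers $\ip v{y_i}$ span an interval of length at least $1-2\beta\ge1/2$. So $C$ splits into nonempty parts $A$ and $B$ such that $\ip v{y_{ij}}\ge1/(2N)$ for all $i\in A$ and $j\in B$. For such a pair, $\norm{\hat y_{ij}-v}\le6N\beta$, and \eqref{eq:near} gives $\norm{u_{ij}-s_{ij}\hat y_{ij}}\le2N\eta$.

Put $\epsilon=8N\beta=0.08\tau$. For $i,j$ in different parts, exactly one of $u_{ij}$ and $u_{ji}$ is within $\epsilon$ of $v$. Draw an arc $i\to j$ if it is $u_{ij}$. We show that
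\begin{equation}\label{eq:trans}
i\to k\to j\quad\Longrightarrow\quad\norm{u_{ij}-v}\le10\epsilon .
\end{equation}
By \eqref{eq:near}, $\xi_{ikj}\le2N\eta\le\epsilon$. Let $\pi$ be the coefficient of $u_{ji}$ in the center $o_{ikj}$. By \eqref{eq:ball},
\[
\norm{(1-\pi)v-\pi u_{ij}}\le2\epsilon,\qquad0\le\pi(1-\norm{u_{ij}})\le\epsilon .
\]
These inequalities imply $|1-2\pi|\le3\epsilon$. The identity
\[
\tfrac12(v-u_{ij})=(1-\pi)v-\pi u_{ij}+(\pi-\tfrac12)(v+u_{ij})
\]
now gives \eqref{eq:trans}.

There is no directed $4$-cycle $i\to k\to j\to l\to i$, since \eqref{eq:trans} would put $u_{ij}$ within $0.8$ of both $v$ and $-v$. Hence the out-neighborhoods of the vertices of $A$ are nested. Take $i\in A$ with the largest one. If it is all of $B$, then $i$ has no incoming arc. Otherwise, a vertex of $B$ outside it has no incoming arc. So the set $S$ of vertices without incoming arcs is nonempty. It lies in one part, because any two vertices in different parts are joined by an arc. In particular $S\ne C$.

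Let $i\in S$ and $j\notin S$. If they lie in different parts, then $i\to j$. If they lie in the same part, there is an arc $k\to j$, and necessarily $i\to k$. In both cases $\norm{u_{ij}-v}\le10\epsilon<\tau$. So the configuration equal to $v$ on $S$ and to $0$ elsewhere violates \eqref{eq:tau}. This completes the proof of \eqref{eq:Q}.

\subsection{The final step}

The matrix of the linear system in the repair is symmetric, with quadratic form $Q$. By \eqref{eq:Q}, its kernel consists of the constant configurations. The right side sums to zero, so a solution $y$ exists. It satisfies
\[
\gamma(\diam y)^2\le Q(y)=\ip{\dv_Cu'}y\le N^3\diam y .
\]
Hence $Q(y)\le N^6/\gamma$ and $\Gamma\le N^7/\gamma$. It follows that $t=1/(1+2\Gamma)\gtrsim\tau^4$.

The flows $u'_{ij}$ and $M_{ij}y_{ij}$ have the same divergence, so $\dv_C\tilde u=\dv_Cu$. Fix a pair, and put $\delta=1-\norm{u'_{ij}}^2$. Since $0\preceq M_{ij}\preceq I$, we have $\norm{M_{ij}y_{ij}}^2\le\Gamma$. Since $\ip{u'_{ij}}{M_{ij}u'_{ij}}\le\delta$, the Cauchy--Schwarz inequality for $M_{ij}$ gives $\ip{u'_{ij}}{M_{ij}y_{ij}}\le\sqrt{\delta\Gamma}$. Therefore
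\[
\norm{\tilde u_{ij}}^2\le(1-t)^2(1-\delta)+2t(1-t)\sqrt{\delta\Gamma}+t^2\Gamma\le(1-t)^2+2t^2\Gamma=1-t .
\]
Thus $1-\norm{\tilde u_{ij}}\ge t/2\gtrsim\tau^4$. \qed

\end{document}
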